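# Decentralized Fictitious Play in Near-Potential Games: Necessary and Sufficient Conditions on the Communication Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aydın, Arefizadeh and Eksin proved that decentralized fictitious play (DFP) in a near-potential game eventually attains the potential value of an approximate Nash equilibrium, provided that communication intervals are bounded. We determine exactly which time-varying networks support this guarantee. An undirected network does so if and only if, for every $\rho>1$, the links used between times $t$ and $\rho t$ connect the agents for all large $t$. Intervals may therefore grow as $o(t)$, and $\omega(\log T)$ communication rounds in $T$ steps are necessary and sufficient. A directed network supports the guarantee for all admissible weights if and only if an explicit min–max recursion on its graphs tends to one. With three or more agents, the sharp growth condition on the intervals is then $o(\log t)$. When these conditions fail, the guarantee fails even if the approximation level is multiplied by any constant.

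## I. Introduction

In a potential game, one function records the payoff change from every unilateral deviation, and fictitious play (FP) approaches the set of Nash equilibria [2]. Candogan, Ozdaglar and Parrilo [3] studied games in which such a function is accurate only up to an error $\delta$. With $N$ agents, the empirical frequencies of FP approach the set $C_{N\delta}$ of profiles whose potential is at least that of the worst $N\delta$-equilibrium.

FP requires each agent to observe all the others. In DFP, agents instead respond to estimates obtained by averaging over a network. The main theorem of Aydın, Arefizadeh and Eksin [1] states that DFP also approaches $C_{N\delta}$ if the network is connected and every recurring link is used once in every $T_B$ steps. Their sequel [4] localizes play near a single equilibrium when there are finitely many equilibria and $\delta$ is small. Bounded intervals force the number of communication rounds to grow linearly in time.

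Related work suggests that less communication should suffice. In exact potential games, errors that vanish at any rate do not harm FP [5], [6]. Gradient methods tolerate increasingly sparse communication [7] and growing delays [8]. Consensus tolerates arbitrary intervals on undirected networks [9] and slowly growing intervals on directed ones [10], [11]. To our knowledge, no necessary and sufficient network condition was known for DFP.

We give such a condition (Theorem 2) and derive the sharp growth rates of the communication intervals (Corollary 2). The sufficiency part is a bound valid for all networks and weights (Theorem 1), and its proof adapts arguments from [1], [3], [9]. It also gives localization near one equilibrium component, without a finiteness assumption (Corollary 1).

The main work is the converse. Inaccurate estimates need not lead to bad actions, the outages may be arbitrarily rare, and the network is arbitrary between them. We construct a war of attrition with small subsidies in which best-responding agents can be steered, again and again, into a costly conflict during an outage.

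## II. Near-Potential Games

A game $\Gamma$ has agents $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, finite action sets $\mathcal A_i$, and utilities $u_i$. Functions of action profiles are extended to mixed profiles by taking expectations under independent randomization. Duplicating actions gives the common action set used in [1].

**Definition 1 ($\delta$-potential).** A function $u$ is a $\delta$-potential of $\Gamma$ if, for all $i$, $a$ and $a_i'$,
$$\big|[u_i(a_i',a_{-i})-u_i(a)]-[u(a_i',a_{-i})-u(a)]\big|\le\delta. \tag{1}$$
It is a *closest* potential if $\delta$ is as small as possible.

Equivalently, $u$ is the potential of a potential game whose maximum pairwise difference [3] from $\Gamma$ is at most $\delta$. By averaging, (1) also holds for mixed strategies.

Times are integers, real time arguments are rounded down, and time intervals are sets of integers. We write $\|\cdot\|$ for total variation distance, maximized over agents in the case of profiles.

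## III. Decentralized Fictitious Play

A *network* is a sequence of directed graphs $\{\mathcal G_t\}_{t\ge1}$ on $\mathcal N$. Let $\mathcal N_{i,t}$ be the set of other agents that $i$ hears at time $t$, and let $\bar{\mathcal N}_{i,t}=\mathcal N_{i,t}\cup\{i\}$. Agent $i$ has a *reception* at $t$ if $\mathcal N_{i,t}\ne\emptyset$.

Agent $i$ keeps an estimate $\upsilon^i_{j,t}$ of the empirical frequency of each $j\neq i$. At time $t\ge1$ it computes, in order,
$$\upsilon^i_{j,t}=w^i_{jj,t}f_{j,t-1}+\sum_{l\ne j}w^i_{jl,t}\,\upsilon^l_{j,t-1}, \tag{2}$$
$$\sigma_{i,t}\in\arg\max_{\sigma_i\in\Delta\mathcal A_i}u_i(\sigma_i,\upsilon^i_{-i,t}),\qquad f_{i,t}=\frac1t\sum_{\tau=1}^t\sigma_{i,\tau}. \tag{3}$$
Here $(w^i_{jl,t})_l$ is a probability vector supported on $\bar{\mathcal N}_{i,t}$ that does not depend on play. This is Algorithm 1 of [1]. A *run* is any solution of (2)–(3), with arbitrary initial values $f_0,\upsilon_0$ and arbitrary choices among best responses.

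**Definition 2 (Weights).** Weights are *admissible* if, for some $\eta\in(0,1)$, we have $w^i_{jl,t}\ge\eta$ whenever $l\in\bar{\mathcal N}_{i,t}$. They are *direct*, with constant $\eta\in(0,1]$, if $w^i_{jj,t}\ge\eta$ whenever $j\in\mathcal N_{i,t}$.

Admissibility is Assumption 3 of [1], and it implies directness. The standard *time-stamp* rule gives another example of direct weights. Under this rule, each copy of $f_{j,r}$ carries the stamp $r$, initial estimates carry the stamp $-1$, and an agent keeps the newest copy available to it.

## IV. Convergence of DFP in Near-Potential Games

### A. Preliminaries

Let $r_i(\sigma)=\max_{a_i}u_i(a_i,\sigma_{-i})-u_i(\sigma)$ be the regret of agent $i$, and let $R=\sum_ir_i$. Given a $\delta$-potential $u$, define
$$\Delta_\epsilon=\{\max_i r_i\le\epsilon\},\qquad \Sigma_\epsilon=\{R\le\epsilon\},\qquad C_\epsilon=\Big\{\sigma:u(\sigma)\ge\min_{\Delta_\epsilon}u\Big\}.$$
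These sets are nonempty and compact, and $\Sigma_\epsilon\subseteq\Delta_\epsilon\subseteq C_\epsilon$.

**Definition 3 (Guarantee and failure).** Fix a network and weights.

- *The guarantee holds* if, for every game, every $\delta$-potential and every run, $f_t$ converges to $C_{N\delta}$ and eventually lies in $C_{N\delta+\epsilon}$ for each $\epsilon>0$.
- DFP *fails at level* $\Lambda\ge N$ if some game has a run with $\upsilon^i_{j,0}=f_{j,0}$ that does not converge to $C_{\Lambda\delta}$, where $u$ is any closest potential and $\delta$ is its error.

The guarantee is the conclusion of Theorem 1 and Corollary 1 of [1]. Failure at any level refutes it.

Iterating (2) from time $s$ gives
$$\upsilon^i_{j,t}=\sum_{r=s}^{t-1}p^i_j(r,t)f_{j,r}+\big(1-q^i_j(s,t)\big)\bar\upsilon,\qquad q^i_j(s,t)=\sum_{r=s}^{t-1}p^i_j(r,t), \tag{4}$$
where $\bar\upsilon$ is a convex combination of the estimates $\upsilon^l_{j,s}$. All coefficients are nonnegative and depend only on the weights. Thus $q^i_j(s,t)$ is the weight on information dated $s$ or later. With $q^j_j\equiv1$, it satisfies
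$$q^i_j(s,s)=0,\qquad q^i_j(s,t)=\sum_lw^i_{jl,t}\,q^l_j(s,t-1)\qquad(i\ne j). \tag{5}$$
The minimum $Q_j(s,t)=\min_iq^i_j(s,t)$ is nondecreasing in $t$ and nonincreasing in $s$.

### B. Network conditions

Call a time interval *connected* if the union of its graphs is strongly connected.

**Definition 4 (Scale-connected network).** A network is scale-connected if, for every $\rho>1$, the interval $(s,\rho s]$ is connected for all large $s$.

On a directed network, new information can reach an agent and be diluted before it is passed on. The next condition accounts for this. Given $\theta\in(0,1)$, an agent $j$ and a time $s$, set $x_j\equiv1$. For $i\ne j$, set $x_i(s)=0$ and
$$x_i(t)=(1-\theta)\min_{l\in\bar{\mathcal N}_{i,t}}x_l(t-1)+\theta\max_{l\in\bar{\mathcal N}_{i,t}}x_l(t-1). \tag{6}$$
Let $X^\theta_j(s,t)=\min_ix_i(t)$. This quantity involves neither the game nor the weights.

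**Definition 5 (Timely network).** A network is timely if $X^\theta_j(s,\rho s)\to1$ as $s\to\infty$, for all $j$, $\theta\in(0,1)$ and $\rho>1$.

The first lemma compares (6) with admissible weights in both directions.

**Lemma 1.** *Write $X=X^\theta_j$.*

1. *For $r\le s\le t$, we have $1-X(r,t)\le(1-X(r,s))(1-X(s,t))$.*
2. *Admissible weights with constant $\theta$ satisfy $Q_j(s,t)\ge X(s,t)$.*
3. *For every $s$ and integer $k\ge1$, there are weights at times $t>s$, admissible with constant $\theta^k/N$, such that $Q_j(s,t)\le X(s,t)^k$.*

*Proof.* The update (6) is monotone and commutes with $x\mapsto a+(1-a)x$ for $a\in[0,1]$. Take $a=X(r,s)$. At time $s$, the solution started at $r$ dominates the image under this map of the solution started at $s$. It therefore does so at time $t$, which proves part 1.

An average whose weights are all at least $\theta$ is at least $(1-\theta)\min+\theta\max$. Part 2 follows from (5) by induction.

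For part 3, let agent $i$ give weight $\theta^k/N$ to each member of $\bar{\mathcal N}_{i,t}$, except that one minimizer of $x_l(t-1)$ receives the remaining weight, which is at least $1/N$. Let $a$ and $a+d$ be the minimum and maximum in (6). If $q^l_j(s,t-1)\le x_l(t-1)^k$ for all $l$, then
$$q^i_j(s,t)\le a^k+\theta^k\big((a+d)^k-a^k\big)\le(a+\theta d)^k=x_i(t)^k.$$
The second inequality holds term by term in the binomial expansion. Induction completes the proof. ∎

A network is *balanced* if every edge of each $\mathcal G_t$ lies on a directed cycle of $\mathcal G_t$. Undirected networks are balanced. For a nondecreasing function $B$ with positive integer values, a network is *$B$-connected* if $(t,t+B(t)]$ is connected for all large $t$. The networks of [1] are $B$-connected with $B$ constant.

**Lemma 2.** *A network is timely if it is balanced and scale-connected, or if it is $B$-connected with $B(t)=o(\log t)$.*

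*Proof.* We use the support-growth argument from consensus theory [9]. In (6), let $S_t=\{i:x_i(t)>0\}$ and $m_t=\min_{i\in S_t}x_i(t)$. The sets $S_t$ are nondecreasing, and $m_t\ge\theta m_{t-1}$. Each connected interval enlarges $S_t$ until $S_t=\mathcal N$. Hence $X^\theta_j\ge\theta^\ell$ over any block of $N-1$ consecutive connected intervals of total length $\ell$.

Suppose the network is balanced. If $S_t=S_{t-1}$, no agent outside this set hears one inside at time $t$. By balance, no agent inside hears one outside, so $m_t\ge m_{t-1}$. The bound for a block therefore improves to $\theta^{N-1}$. Under scale-connectivity, $(s,\rho s]$ contains any prescribed number $n$ of consecutive blocks once $s$ is large. Lemma 1 then gives $1-X^\theta_j(s,\rho s)\le(1-\theta^{N-1})^n$.

In the second case, $(s,\rho s]$ contains $s^{1-o(1)}$ consecutive blocks of length $(N-1)B(\rho s)=o(\log s)$. Each has $X^\theta_j\ge s^{-o(1)}$. Lemma 1 gives $1-X^\theta_j(s,\rho s)\le\exp(-s^{1-o(1)})$. ∎

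### C. Convergence

For any network and weights, define the *staleness*
$$\alpha=\limsup_{t\to\infty}\ \max_j\ \min_{1\le s<t}\Big[\Big(1-\frac st\Big)+\big(1-Q_j(s,t)\big)\Big].$$

**Lemma 3.** *Every run satisfies $\limsup_t\|\upsilon^i_{j,t}-f_{j,t-1}\|\le\alpha$. Moreover, $\alpha=0$ for admissible weights on a timely network, and for time-stamp weights on a scale-connected network.*

*Proof.* For $1\le s\le r<t$ we have $\|f_{j,r}-f_{j,t-1}\|\le1-s/t$. The first claim follows from (4).

If $Q_j(s,\rho s)\to1$ for all $j$ and $\rho>1$, the choice $s=\lfloor t/\rho\rfloor$ gives $\alpha\le1-1/\rho$ for every $\rho>1$, so $\alpha=0$. For admissible weights on a timely network, this limit follows from Lemma 1. For time-stamp weights, $\{i:q^i_j(s,t)=1\}$ is the set $S_t$ in the proof of Lemma 2. It equals $\mathcal N$ after $N-1$ connected intervals. ∎

Let $u$ be a $\delta$-potential, let $D=\max_{i,a,a_i'}|u_i(a_i',a_{-i})-u_i(a)|$, and set
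$$\beta=N\delta+2N^2D\alpha.$$
The next lemma extends the potential increment estimates of [1], [3].

**Lemma 4.** *Every run satisfies*
$$u(f_{t+1})-u(f_t)\ge\frac{R(f_t)-\beta-o(1)}{t+1}. \tag{7}$$

*Proof.* By multilinearity,
$$u(f_{t+1})-u(f_t)=\frac1{t+1}\sum_i\big[u(\sigma_{i,t+1},f_{-i,t})-u(f_t)\big]+O(t^{-2}).$$
Replacing $u$ by $u_i$ changes the $i$th bracket by at most $\delta$. By Lemma 3, the product distributions $\upsilon^i_{-i,t+1}$ and $f_{-i,t}$ are within $N\alpha+o(1)$ in total variation. The payoff difference between two strategies of $i$ takes values in $[-D,D]$. Hence $\sigma_{i,t+1}$ is optimal against $f_{-i,t}$ up to $2ND\alpha+o(1)$. The $i$th bracket is thus at least $r_i(f_t)-\delta-2ND\alpha-o(1)$. Summing over $i$ gives (7). ∎

**Theorem 1.** *For every network, all weights and every run, the following hold.*

1. $\displaystyle\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{R(f_t)}{t+1}\le\beta$.
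2. *For every $\epsilon>0$, eventually $u(f_t)\ge\min_{\Sigma_{\beta+\epsilon}}u$, and hence $f_t\in C_{\beta+\epsilon}$.*
3. *The limit points of $u(f_t)$ form an interval contained in $u(\Sigma_\beta)$, and hence $f_t$ converges to $C_\beta$.*

*In particular, the guarantee holds whenever $\alpha=0$.*

*Proof.* Part 1 follows by summing (7), since $u$ is bounded.

By part 1, $f_t\in\Sigma_{\beta+\epsilon/2}$ infinitely often. Let $t$ be large. If $f_t\in\Sigma_{\beta+\epsilon/2}$, then $f_{t+1}\in\Sigma_{\beta+\epsilon}$, because $R$ is Lipschitz. Otherwise $u(f_{t+1})\ge u(f_t)$ by (7). Induction from a late visit to $\Sigma_{\beta+\epsilon/2}$ proves part 2.

The increments of $u(f_t)$ vanish, so its limit points form an interval. Let $v\notin u(\Sigma_\beta)$, and choose $J=[v-\xi,v+\xi]$ disjoint from $u(\Sigma_\beta)$, with $\xi>0$. By compactness and (7), there is $c>0$ such that, for large $t$, the increment is at least $c/(t+1)$ whenever $u(f_t)\in J$. Also, all late increments are smaller than $\xi/2$ in absolute value. After a late visit to $J$, the sequence must leave $J$ through its upper end, and it then stays above $v+\xi/2$. So $v$ is not a limit point. ∎

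Part 3 also localizes play. For standard FP, results of this kind appear in [3] and follow from [12]. The use of approximate critical values below parallels [13].

**Corollary 1.** *Suppose $\alpha=0$. Let $\hat\Gamma$ be a potential game with potential $u$ and Nash set $E$, and let $\epsilon>0$. There is $\delta>0$ such that, in every game having $u$ as a $\delta$-potential, every run eventually stays within $\epsilon$ of one connected component of $E$.*

*Proof.* The set $E$ is compact and semialgebraic, so it has finitely many components. We may assume that they are more than $3\epsilon$ apart. Let $\hat R$ be the total regret in $\hat\Gamma$, so that $|R-\hat R|\le N\delta$. Choose $c>0$ such that $\{\hat R\le2c\}$ lies within $\epsilon$ of $E$.

Since $\hat R$ is Lipschitz, there is $\lambda>1$, depending only on $\hat\Gamma$ and $c$, such that $\hat R(f_t)>2c$ implies $\hat R(f_r)\ge c$ for $t\le r\le\lambda t$. If $4N\delta\le c$, then at such times (7) gives
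$$u(f_{\lambda t})-u(f_t)\ge(c/2)\log\lambda-o(1). \tag{8}$$

Each point of $E$ is a critical point of $u$ restricted to the relative interior of a face of the strategy space. By Sard's theorem, $u(E)$ has Lebesgue measure zero. The compact sets $u(\{\hat R\le2N\delta\})$ decrease to $u(E)$ as $\delta\downarrow0$, so their measure is below $(c/2)\log\lambda$ for small $\delta$. By Theorem 1, this set contains the interval of limit points of $u(f_t)$. In view of (8), $\hat R(f_t)>2c$ can hold only finitely often. Since the steps of $f_t$ vanish, it eventually stays near one component. ∎

### D. Necessity

The following lemma, proved in the Appendix, turns stale estimates into a loss of potential.

**Lemma 5.** *For all $\rho>1$ and $\Lambda\ge N$, there is $\zeta=\zeta(N,\rho,\Lambda)>0$ with the following property. If the weights are direct with constant $\eta$, and some $j$ satisfies $Q_j(s,\rho s)\le\zeta\eta$ for infinitely many $s$, then DFP fails at level $\Lambda$.*

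Since $\zeta$ does not depend on $\eta$, we can combine this lemma with Lemma 1 to obtain the main result.

**Theorem 2.** *Fix any network and any $\Lambda\ge N$.*

1. *If the network is timely, the guarantee holds for all admissible weights. Otherwise, there are admissible weights for which DFP fails at level $\Lambda$.*
2. *If the network is scale-connected, the guarantee holds for time-stamp weights. Otherwise, DFP fails at level $\Lambda$ for all direct weights.*
3. *For a balanced network with any given admissible weights, the guarantee holds if and only if the network is scale-connected.*

*Proof.* The positive statements follow from Lemmas 2 and 3 and Theorem 1.

Suppose the network is not scale-connected. Then there are $\rho>1$ and agents $i\ne j$ such that, for infinitely many $s$, the union of the graphs in $(s,\rho s]$ has no path carrying information from $j$ to $i$. For these $s$, (5) gives $q^i_j(s,\rho s)=0$ for all weights. Lemma 5 completes parts 2 and 3.

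Now suppose the network is not timely. There are $j$, $\theta$, $\rho_0>1$ and $\mu>0$ such that $1-X^\theta_j(s,\rho_0s)\ge\mu$ for infinitely many $s$. Choose $n$ with $1-\mu^{1/n}\le\theta/2$, and put $\rho=\rho_0^{1/n}$. For each such $s$, let $s_0=s$ and $s_{m+1}=\lfloor\rho s_m\rfloor$. Since $s_n\le\rho_0s$, Lemma 1 gives
$$\mu\le\prod_{m=0}^{n-1}\big(1-X^\theta_j(s_m,s_{m+1})\big).$$
Some factor is at least $\mu^{1/n}$. We can therefore select infinitely many disjoint intervals $(s,\rho s]$ with $X^\theta_j(s,\rho s)\le\theta/2$.

Take $\zeta=\zeta(N,\rho,\Lambda)$, choose $k\ge1$ with $2^{-k}\le\zeta/N$, and set $\eta=\theta^k/N$. On each selected interval, use the weights of Lemma 1(3) for the estimates of agent $j$. Use uniform weights everywhere else. These weights are admissible with constant $\eta$, and on the selected intervals
$$Q_j(s,\rho s)\le(\theta/2)^k\le\zeta\eta.$$
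Lemma 5 completes part 1. ∎

**Corollary 2.** *Let $B$ be nondecreasing.*

1. *The guarantee holds for all undirected $B$-connected networks and all admissible weights if and only if $B(t)=o(t)$.*
2. *For $N\ge3$, it holds for all directed $B$-connected networks and all admissible weights if and only if $B(t)=o(\log t)$.*

*Proof.* Sufficiency follows from Lemma 2 and Theorem 2. For necessity, we use the complete graph outside a sequence of widely separated intervals.

Suppose $B(s)\ge2\mu s$ infinitely often, with $\mu>0$. For a sparse sequence of such $s$, use the empty graph on $(s,(1+\mu)s]$. This network is $B$-connected but not scale-connected.

Suppose $B(s)\ge\mu\log s$ infinitely often. For a sparse sequence of such $s$, put $b=B(s)$ and use only the following links on $(s,2s]$:

- every agent $l\ne1$ hears agent 1 at all times;
- the agents $l\ge3$ hear agent 2 when $t\equiv1\pmod b$;
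- agent 1 hears the agents $l\ge3$ when $t\equiv0\pmod b$.

This network is $B$-connected. In (6) with $j=2$, the agents $l\ge3$ share a value $x_3\ge x_1$. The gap $x_3-x_1$ starts at zero, is at most $\theta$ after a time $t\equiv1$, and is multiplied by $\theta$ at each of the next $b-2$ steps. Each reception therefore raises $x_1$ by at most $\theta^b$. With $\theta=e^{-2/\mu}$ we get $X^\theta_2(s,2s)\le s\theta^b\le1/s$, so the network is not timely. Theorem 2 applies in both cases. ∎

**Remark 1.** Like the theorem of [1], the guarantee covers every choice among mixed best responses, and the general converse uses this freedom. Example 3 gives a failure without ties. On directed networks that are scale-connected but not timely, Theorem 2 does not classify each individual choice of admissible weights.

## V. Examples

**Example 1 (Number of rounds).** For each $\rho>1$, a scale-connected network communicates in all but finitely many of the intervals $(\rho^n,\rho^{n+1}]$. It therefore uses $\omega(\log T)$ rounds by time $T$.

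Conversely, any budget $K(T)\ge0$ with $K(T)/\log T\to\infty$ suffices. For $n\ge1$, place $k_n$ evenly spaced complete graphs in $(2^n,2^{n+1}]$, where
$$k_n=\min\Big\{2^n,\Big\lfloor\inf_{T>2^n}K(T)/\log_2T\Big\rfloor\Big\},$$
and use empty graphs at all other times. Since $k_n$ increases to infinity, the network is scale-connected. By time $T\in(2^n,2^{n+1}]$ it has used at most $nk_n\le K(T)$ rounds.

**Example 2 (Random links).** Let each edge of a connected undirected graph be present at time $t$, independently, with probability $\psi(t)(\log\log t)/t$ for large $t$. Use admissible weights.

If $\psi(t)\to\infty$, then for each $\lambda>1$ and large $n$, a given edge is absent throughout $(\lambda^n,\lambda^{n+1}]$ with probability at most $n^{-2}$. Every interval $(s,\lambda^2s]$ contains an interval of this form. By the Borel–Cantelli lemma, the guarantee holds almost surely.

If $\psi$ is bounded and $\lambda$ is close to 1, all edges are absent throughout $(\lambda^n,\lambda^{n+1}]$ with probability at least $1/n$ for large $n$. These events are independent, so the guarantee fails almost surely.

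**Example 3 (An exact potential game without ties).** Two agents have actions $\{0,1\}$ and common payoff $u=-(a_1-\nu)(a_2-\nu)$, where $\nu\in(0,1)$ is irrational. They exchange information at times $t_1<t_2<\cdots$ with weights $1/2$. Both start from action 0 with correct estimates.

All estimates are rational, so best responses are unique. By symmetry, both agents have the same frequency $x_t$ of action 1. Thus $u(f_t)=-(x_t-\nu)^2$, whereas $C_0=\{u\ge0\}$. The action is constant on $[t_k,t_{k+1})$, so $x_t\to\nu$ forces $t_{k+1}/t_k\to1$. Together with Theorem 2, this shows that the run converges to $C_0$ if and only if $t_{k+1}/t_k\to1$.

## VI. Conclusion

The guarantee of [1] holds for all admissible weights exactly on timely networks. For undirected networks, timeliness reduces to connectivity over all late intervals $(t,\rho t]$. Averaging on directed networks can require much more frequent communication, and time stamps remove this difference.

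## Appendix: Proof of Lemma 5

Call the weights *forgetful* if $Q_j(s,t)\to1$ as $t\to\infty$, for all $j$ and $s$. We first treat weights without this property.

**Lemma 6.** *If the weights are not forgetful, DFP fails at every level.*

*Proof.* By monotonicity of $Q_j$, there are $j$, $s\ge1$ and $\mu>0$ such that $Q_j(s,t)\le1-\mu$ for all $t\ge s$. Hence some $i\ne j$ has $q^i_j(s,t)\le1-\mu$ on a set $H$ of times of positive upper density.

Let $\mathcal A_j=\{0,1\}$, $\mathcal A_i=\{0,1,*\}$ and $\nu=\mu/(2s)$. All agents receive the same payoff, which is $-1$ if $a_i=*$ and $a_j+a_i(a_j-1+\nu)$ otherwise. Here $\delta=0$. Iterated strict dominance gives $a_i=a_j=1$ in every equilibrium. These profiles are also exactly the maximizers of the potential, so they form $C_0$.

Start from $f_{i,0}=*$ and $f_{j,0}=0$, with correct estimates. Agent $j$ is indifferent at time 1 and plays 0. Afterwards it plays 1, which is always a best response. Every $\upsilon^l_{j,s}$ gives action 0 probability at least $1/s$. By (4), $\upsilon^i_{j,t}(0)\ge\mu/s>\nu$ for $t\in H$, so agent $i$ plays 0 at those times. Thus $f_{i,t}(1)\not\to1$. ∎

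From now on, the weights are forgetful and direct with constant $\eta$.

**The game.** We use a war of attrition [14] with subsidies. Fix an integer $M\ge1$ and $0<\gamma\le1/M$. Two agents, labelled 1 and 2, are *bidders*, and $i'$ denotes the rival of bidder $i$. Each agent $l$ chooses
$$a_l=(b_l,m^1_l,m^2_l)\in\{0,\dots,M\}^3.$$
Here $b_l$ is a bid, and $m^i_l=k\ge1$ is an *offer of level $k$* to bidder $i$. With $\phi(a)=-\min(b_1,b_2)$, the utilities are
$$u_i=\phi-\gamma b_i+3\sum_{l\ne i}\mathbf 1\{1\le m^i_l\le b_i\}\quad(i=1,2),\qquad u_l=\phi\quad(l\ge3).$$

An agent's offers do not affect its own utility, so any schedule of offers is compatible with (3). In our runs, all agents make the same offers, and agents $l\ge3$ bid 0. Unless stated otherwise, no offers are made and the bidders choose any best bids. Play starts from the *null action* $(0,0,0)$ with correct estimates.

A history ending at time $T\ge1$ is *calm* if all frequencies and estimates at time $T$ give the null action probability at least $1-\gamma/(6N)$. A *$c$-excursion* is a continuation that reaches a time $t>T$ with
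$$f_{1,t}(b_1=M)\,f_{2,t}(b_2=M)\ge c.$$

**Lemma 7.** *Suppose that $c>0$,*
$$Mc>3N(\Lambda+2N+1), \tag{9}$$
*and every calm history has a $c$-excursion. Then DFP fails at level $\Lambda$.*

*Proof.* We first show that every finite history extends to a calm one. By (4) and forgetfulness, if a coordinate of $f_{l,t}$ converges, then its estimates converge to the same limit. Stop all offers. The estimated subsidies tend to zero, so bid 0 eventually becomes the unique best bid, because $\gamma>0$. Everyone then plays the null action, and all frequencies and estimates converge to it.

Alternating these extensions with excursions gives a run with $\phi(f_t)\le-Mc$ infinitely often.

The function $\phi$ is a $3N$-potential, so a closest potential $u$ has error $\delta\le3N$. A unilateral deviation changes $u-\phi$ by at most $6N$, so $\max(u-\phi)-\min(u-\phi)\le6N^2$. Bidder 1 can always raise $\phi$ to 0 by bidding 0. Hence $\phi\ge-\Lambda\delta-3N$ on $\Delta_{\Lambda\delta}$, and therefore $\phi\ge-3N(\Lambda+2N+1)$ on $C_{\Lambda\delta}$. By (9), the run does not converge to $C_{\Lambda\delta}$. ∎

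**Incentives after a calm history.** Fix a calm history ending at $T$. For $r\ge T$, let
$$z_{i,k}(r)=\frac1r\sum_{T<\tau\le r}\sigma_{l,\tau}(m^i_l=k),\qquad y_{i,k}(r)=\frac1r\sum_{T<\tau\le r}\sigma_{i,\tau}(b_i\ge k).$$
The first quantity is the same for all $l$. At time $t>T$, bidder $i$'s estimated gain from raising its bid from $k-1$ to $k$ is
$$g_{i,k}(t)=-\gamma+3\sum_{l\ne i}\upsilon^i_{l,t}(m^i_l=k)-\upsilon^i_{i',t}(b_{i'}\ge k).$$
Apply (4) with $s=T$, and separate the term $(T/r)f_{l,T}$ from each $f_{l,r}$. By calmness, the vectors dated $T$ contribute at most $3N\cdot\gamma/(6N)=\gamma/2$ in absolute value. Therefore
$$g_{i,k}(t)=-\gamma_{i,k}(t)+3\sum_{l\ne i}\sum_{r=T}^{t-1}p^i_l(r,t)z_{i,k}(r)-\sum_{r=T}^{t-1}p^i_{i'}(r,t)y_{i',k}(r), \tag{10}$$
where $\gamma_{i,k}(t)\in[\gamma/2,3\gamma/2]$ does not depend on play after $T$. We use three facts.

**(F1)** If no offer of level at least $k$ is made to $i$ in $(T,t)$, then $i$ bids below $k$ at time $t$. Indeed, $g_{i,k'}(t)<0$ for all $k'\ge k$.

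**(F2)** If $\tau>T$ is the last reception of $i$ up to time $t$, then $p^i_l(\tau-1,t)\ge\eta$ for some $l\ne i$. This holds because the weights are direct and estimates do not change between receptions.

**(F3)** If all offers to $i$ in $(T,t)$ have level $M$, then bids $1,\dots,M-1$ are worse than bid 0. With $\tau$ as in (F2), the advantage $G_i(t)=\sum_kg_{i,k}(t)$ of bid $M$ over bid 0 satisfies
$$G_i(t)\ge3\eta\,z_{i,M}(\tau-1)-M\big(\tfrac32\gamma+Y_i(t)\big),\qquad Y_i(t)=\sum_{r=T}^{t-1}p^i_{i'}(r,t)y_{i',1}(r). \tag{11}$$

In each construction below, the bidders and the constants $c,M,\gamma$ are fixed first. Given a calm history, we then place the excursion sufficiently far in the future.

**Lemma 8.** *Suppose that, for some $\lambda>1$, some agent has no reception in $(s,\lambda^4s]$ for infinitely many $s$. Then DFP fails at every level $\Lambda$.*

*Proof.* Take this agent and any other as the bidders. Let $\tau_1\le\tau_2$ be their last reception times up to $\lambda^2s$. We pass to a subsequence on which the order is fixed, and label the bidders accordingly. By forgetfulness, every agent has infinitely many receptions, so $\tau_1\to\infty$.

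After passing to a further subsequence and possibly decreasing $\lambda>1$, one of the following holds.

- **(I)** $\tau_1/\tau_2\to1$, and each bidder $i$ has no reception in $(\tau_i,\lambda\tau_2]$.
- **(II)** $\tau_2\ge\lambda\tau_1$, and bidder 1 has no reception in $(\tau_1,\lambda^2\tau_2]$.

Indeed, if $\tau_2>\lambda s$ infinitely often, then bidder 1 is the agent in the hypothesis and (II) holds. Otherwise, eventually each bidder $i$ has no reception in $(\tau_i,\lambda\tau_2]$. Then either (I) holds, or $\tau_2/\tau_1$ is bounded away from 1 along a subsequence, which gives (II) with a smaller $\lambda$.

Put $\kappa=(1-1/\lambda)/2$ and $c=\kappa^2/\lambda$, and choose $M$ satisfying (9). By Lemma 7, it suffices to construct $c$-excursions.

*Case (I): both bids escalate before the outage.* Let $\gamma=\eta2^{-M-3}$ and $\ell=\lfloor2^{-M-1}\tau_2\rfloor$. Schedule consecutive phases $k=1,\dots,M$ of lengths $2^{M-k}\ell$, with the last ending at $\tau_2$. They all lie after $\tau_2/2>T$. In phase $k$, offer level $k$ to both bidders.

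By (F1), neither bidder bids $k$ or more between $T$ and the start of phase $k$. Moreover, phase $k$ is longer than all later phases together. Consequently,
$$y_{i',k}(r)\le2z_{i,k}(r)\qquad(T\le r\le\tau_2).$$
Since $\tau_1/\tau_2\to1$, we eventually have $z_{i,k}(\tau_i-1)\ge2^{-M-2}$ for all $i$ and $k$. Now (10) and (F2) give
$$g_{i,k}(\tau_i)\ge\eta\,z_{i,k}(\tau_i-1)-\tfrac32\gamma>0.$$
Thus $M$ is the unique best bid of $i$ at $\tau_i$. Its estimates remain unchanged through $\lambda\tau_2$, so both bidders bid $M$ throughout $(\tau_2,\lambda\tau_2]$. At time $\lambda\tau_2$, the product of their frequencies of bid $M$ is at least $4\kappa^2-o(1)\ge c$.

*Case (II): bidder 1 enters the outage indifferent.* Let $h=\eta\kappa/(2M)$ and $\gamma=\eta h/M$. At each time in $((1-h)\tau_1,\tau_1]$, use the mixed strategy that offers level $M$ to bidder 1 with probability $\pi$.

By (F1), bidder 2 bids 0 on $(T,\tau_1]$. Hence, by (10), $G_1(\tau_1)$ is an affine function of $\pi$. It is negative at $\pi=0$. At $\pi=1$, (11) bounds it below by $3\eta(h-o(1))-\frac32\eta h>0$. Choose $\pi$ so that $G_1(\tau_1)=0$.

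Both 0 and $M$ are now best bids for bidder 1 throughout $[\tau_1,\lambda^2\tau_2]$. Let it bid 0 on $[\tau_1,\lambda\tau_2]$ and $M$ on $(\lambda\tau_2,\lambda^2\tau_2]$. Offer level $M$ to bidder 2 throughout $(\tau_1,\lambda\tau_2]$.

Consider $t\in(\tau_2,\lambda\tau_2]$. The last reception $\tau$ of bidder 2 satisfies $\tau\ge\tau_2\ge\lambda\tau_1$, so $z_{2,M}(\tau-1)\ge\kappa$. Between $T$ and $t$, bidder 1 has made positive bids only in $((1-h)\tau_1,\tau_1)$, so $Y_2(t)\le2h$. Since $\gamma\le h$, (11) gives
$$G_2(t)\ge3\eta\kappa-\tfrac72Mh>0.$$
Bidder 2 therefore bids $M$ throughout $(\tau_2,\lambda\tau_2]$. At time $\lambda^2\tau_2$, the product of the frequencies of bid $M$ is at least $4\kappa^2/\lambda-o(1)\ge c$. ∎

*Proof of Lemma 5.* Put
$$\lambda=\rho^{1/6},\qquad\kappa=\frac{1-1/\lambda}{2},\qquad c=\frac{\kappa^2}{N\lambda^3}.$$
Choose $M$ satisfying (9), and set $\zeta=\kappa/M$. This constant depends only on $N$, $\rho$ and $\Lambda$. Let $\gamma=\zeta\eta$, and divide $(s,\rho s]$ into the intervals $I_n=(\lambda^{n-1}s,\lambda^ns]$ for $n=1,\dots,6$.

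By Lemmas 6 and 8, we may assume that the weights are forgetful and that, for large $s$, every agent has a reception in each $I_n$.

Label the agent $j$ in the hypothesis as bidder 2. Whenever $Q_2(s,\rho s)\le\zeta\eta$, monotonicity gives $Q_2(s,t)\le\zeta\eta$ for all $t\in I_6$. By the pigeonhole principle, there is an agent, which we label bidder 1, such that for infinitely many $s$,
$$q^1_2(s,t)\le\zeta\eta\quad\text{for at least a fraction }1/N\text{ of the times }t\in I_6. \tag{12}$$

Given a calm history, take such an $s$ sufficiently large. Offer level $M$ to bidder 2 on $I_1\cup I_2\cup I_3$, and to bidder 1 on $I_4\cup I_5\cup I_6$.

For $t\in I_3$, the last reception $\tau$ of bidder 2 lies in $I_2\cup I_3$, so $z_{2,M}(\tau-1)\ge\kappa$. By (F1), $Y_2(t)=0$. Thus (11) gives $G_2(t)\ge\frac32\eta\kappa>0$, and bidder 2 bids $M$ throughout $I_3$.

For a time $t$ in (12), the last reception $\tau$ of bidder 1 lies in $I_5\cup I_6$, so $z_{1,M}(\tau-1)\ge\kappa$. By (F1), $y_{2,1}(r)=0$ for $T\le r\le s$. Hence $Y_1(t)\le q^1_2(s,t)\le\zeta\eta$, and (11) gives $G_1(t)\ge\frac12\eta\kappa>0$. Bidder 1 therefore bids $M$ at all these times.

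At time $\rho s$, the product of the frequencies of bid $M$ is at least
$$\frac{2\kappa}{N}\cdot\frac{2\kappa}{\lambda^3}-o(1)\ge c.$$
This is a $c$-excursion, and Lemma 7 completes the proof. ∎
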